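# A Matrix Equation Approach to Lower Bounds for an Inverse Linear Semidefinite Programming Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang, Zhang and Lu (2016) studied the inverse linear semidefinite programming problem in which both the cost vector and the right-hand side are adjusted, and gave a penalty method aimed at stationary points. We determine the cost of passing to global solutions. For a linear program with $n$ inequalities, $2^n$ convex programs suffice. For $n\times n$ matrices we show that the exponent is $n^2$, even when the problem is just the projection onto the semidefinite complementarity set. There are instances with $2^{\Omega(n^2)}$ isolated global solutions. Under the exponential time hypothesis, comparing the optimal value with a rational number takes time $2^{\Omega(n^2)}$. Both exponents are optimal up to a constant factor. The comparison problem is also complete for the existential theory of the reals, and every nonempty compact real algebraic set defined over $\mathbb Q$ is homeomorphic to a solution set. The proofs rest on an exact embedding of quadratic matrix equations into the inverse problem. The conditional time bound extends to the penalty model when the penalty parameter is part of the input.

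*Keywords*: Inverse linear semidefinite programming; semidefinite cone complementarity constraints; penalty methods; quadratic matrix equations; lower bounds.

## 1. Introduction

Let $\mathcal A:\mathbb R^m\to S^n$ be a linear operator, and take as the forward problem

$$
\mathrm{LSDP}(c,\mathcal A,B)\qquad \min_x\ c^Tx\quad\text{s.t.}\quad B-\mathcal Ax\in S^n_+ .
$$

Given a point $x^0$ and an estimate $(c^0,B^0)$, the inverse problem of Wu *et al.* (2016) asks for the nearest pair $(c,B)$ that makes $x^0$ optimal. With $U^0=\mathcal Ax^0-B^0$, the optimality conditions lead to

$$
(\mathrm P)\qquad \min\ f(\Omega,Z):=\tfrac12\big\{\|\mathcal A^*(\Omega)+c^0\|^2+\|Z+U^0\|^2\big\}\quad\text{s.t.}\quad(\Omega,Z)\in\mathcal F,
$$

where $\mathcal F=\{(\Omega,Z)\in\mathcal F_0:\langle\Omega,Z\rangle=0\}$ and $\mathcal F_0=S^n_+\times S^n_+$. Wu *et al.* replace (P) by the penalty model

$$
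(\mathrm P_\rho)\qquad \min_{(\Omega,Z)\in\mathcal F_0} f(\Omega,Z)+\rho\,\Phi(\Omega,Z),\qquad \Phi(\Omega,Z)=\operatorname{tr}\big(\Omega-\Pi_{S^n_+}(\Omega-Z)\big).
$$

Their Theorems 3.1 and 3.2 relate the *global* solutions of the two problems. Their Theorem 4.2 shows that, when $\mathcal A$ is onto, a sequential convex program approach has *stationary* points of $(\mathrm P_\rho)$ as its accumulation points. Our subject is the gap between these two kinds of result.

All our lower bounds hold for a perfectly conditioned operator. Take $m=n^2$, $\mathcal A^*(\Omega)=\operatorname{vec}\Omega$, $c^0=-\operatorname{vec}C$, $x^0=0$ and $B^0=D$, where $C,D\in S^n$. Then

$$
2f(\Omega,Z)=\|\Omega-C\|^2+\|Z-D\|^2. \tag{1}
$$

We call this an *isometric instance* of order $n$. Here $\mathcal A$ is onto, so Slater's condition holds for every $B$ and (P) is equivalent to the inverse problem.

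Inverse conic problems in which only the objective changes were treated by Iyengar and Kang (2005) and Xiao *et al.* (2009). Optimality conditions for programs constrained by $\mathcal F$ are given by Ding *et al.* (2014). The closest earlier work is Hou *et al.* (2026, Theorem 4.1), who proved that minimizing (1) over $\mathcal F$ is NP-hard, even for positive definite $C$ and $D$. Ding (2026) noted that their proof excludes a fully polynomial approximation scheme unless P = NP, and gave a 1.189-approximation. Their reduction starts from Max-Cut and uses one matrix row per vertex, so it cannot exclude a running time of $2^{O(n)}$. For related NP-hardness results on optimization over subspaces, see Lai *et al.* (2024).

The bound $2^{O(n)}$ is the natural benchmark. In the vector version of (P), the feasible set is a union of $2^n$ polyhedral cones, and the problem is convex on each. Its solution set therefore has at most $2^n$ components, its decision version is in NP, and enumeration solves it in time $2^n$ times a polynomial.

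In this paper we show that each of these properties fails for isometric instances of (P), the last two under standard complexity assumptions.

1. The number of global solutions can be finite and equal to $2^{\Omega(n^2)}$. No solution set has more than $2^{O(n^2)}$ components (Theorem 4.1).
2. The decision version is complete for the existential theory of the reals, $\exists\mathbb R$. So it is not in NP unless $\mathrm{NP}=\exists\mathbb R$ (Theorem 3.2).
3. Under the exponential time hypothesis (ETH), the decision version needs time $2^{\Omega(n^2)}$. Time $2^{O(n^2)}$ times a polynomial always suffices (Theorem 4.2).

In our instances $D$ is indefinite, and the data may have polynomially many digits.

Two constructions give these results. The first realizes the bounded solutions of a system of quadratic matrix equations as the solution set of an isometric instance. For systems of bounded length, it increases the matrix order only by a constant factor. The second is a system of three $d\times d$ equations that carries $d(d+1)/2$ independent binary choices. The quadratic exponents in that system are taken from Strassen's (1987) degeneration of matrix multiplication to a diagonal tensor. We also use the correspondence between matrices and their graph subspaces, which is classical for Riccati equations (Lancaster and Rodman, 1995).

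Section 2 collects definitions and known facts. The embedding is constructed in Sec. 3, and the bounds with exponent $n^2$ are proved in Sec. 4. Section 5 treats the penalty model and the sequential convex program approach, and Sec. 6 concludes.

We write $S^n$ for the real symmetric matrices of order $n$, $S^n_+$ for the positive semidefinite cone and $\Pi_{S^n_+}$ for the projection onto it. The Frobenius norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and $\|\cdot\|_\infty$ is the largest absolute entry. The all-ones matrix is $E$, and $\circ$ is the Hadamard product. Projectors are always orthogonal. The optimal values of (P) and $(\mathrm P_\rho)$ are $\bar f$ and $\bar f_\rho$, and $\mathrm{SOL}(\mathrm P)$ is the set of global solutions. Running times refer to deterministic Turing machines and rational inputs of binary length $L$.

## 2. Preliminaries

The *decision version* of (P) asks whether some feasible point has $f\le v$, for a given rational $v$. For isometric instances the minimum is attained, so the question is whether $\bar f\le v$. We will use that $\Omega Z=0$ on $\mathcal F$.

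The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities with integer coefficients. It contains NP. ETH states that, for some $c>0$, 3-SAT with $s$ variables cannot be decided in time $O(2^{cs})$.

**Lemma 2.1.** *The following facts are known.*

(a) (Milnor, 1964) *A subset of $\mathbb R^s$ defined by polynomial equations of degree at most four has at most $4\cdot7^{s-1}$ connected components.*

(b) (Renegar, 1992) *Real solvability of a bounded number of polynomial equations and inequalities of bounded degree in $s$ variables can be decided in time $2^{O(s)}L^{O(1)}$.*

(c) (Schaefer, 2013, Lemma 3.9) *It is $\exists\mathbb R$-complete to decide whether finitely many rational polynomials of degree at most two have a common zero in the unit ball.*

(d) *Under ETH there is $c>0$ such that Subset Sum with $s$ positive integers cannot be decided in time $2^{cs}L^{O(1)}$.*

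Part (d) combines the sparsification lemma of Impagliazzo *et al.* (2001) with the reduction in Cormen *et al.* (2009, Sec. 34.5.5), which uses two integers per variable and two per clause.

We need matrix equations in two formats.

**Definition 2.1.** (a) A *matrix system* of order $d$ has unknowns $X_1,\dots,X_t\in\mathbb R^{d\times d}$. Each equation sets a sum of terms $L_1UL_2U'L_3$ equal to zero. Here the $L_i$ are rational $d\times d$ matrices, and each of $U,U'$ is the identity, an unknown, or the transpose of an unknown. The *length* is $t$ plus the total number of terms. We stack the unknowns into a matrix $X\in\mathbb R^{td\times d}$.

(b) A *standard system* with parameters $(d,e,\ell)$, where $d,e\ge1$, has one unknown $X\in\mathbb R^{e\times d}$ and equations

$$
V(X)^TM_jV(X)=0\quad(j=1,\dots,\ell),\qquad V(X)=\begin{bmatrix}I_d\\X\end{bmatrix},
$$

where the $M_j$ are rational square matrices, not necessarily symmetric.

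(c) For a system $\Sigma$ of either kind, $\mathrm{Sol}_\beta(\Sigma)$ is the set of solutions with $\|X\|_2\le\beta$. An *$\omega$-solution* is a matrix $X$ with $\|X\|_2\le2$ at which every equation has a residual of spectral norm at most $\omega$.

**Lemma 2.2.** *Let $\Sigma$ be a matrix system of order $d$ and length $\lambda$. In polynomial time one can compute a standard system $\Sigma'$ with the same $d$, with $e=2\lambda d$ and $\ell\le3\lambda$, together with an injective affine map $\iota$ and a rational $\Gamma_0\ge1$, such that*

(a) $\iota(\mathrm{Sol}_{1/2}(\Sigma))\subseteq \mathrm{Sol}_1(\Sigma')\subseteq\iota(\mathrm{Sol}_1(\Sigma))$;

(b) *if $\Sigma'$ has an $\omega$-solution, then $\Sigma$ has a $\Gamma_0\omega$-solution.*

**Proof.** Split $V$ into $d\times d$ blocks $V_0=I,V_1,\dots,V_{2\lambda}$. A standard equation is then any equation of the form $\sum_{i,j}V_i^TM_{ij}V_j=0$.

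Let the integer $b\ge1$ bound the spectral norms of all coefficients of $\Sigma$, and put $\kappa=1/(4\lambda b)$. As blocks take the unknowns $X_a$, one block $X_a'$ for each unknown, and two blocks $S,S'$ for each term. Impose

$$
X_a'=\kappa X_a^T,\qquad S=\kappa U^TL_1^T,\qquad S'=\kappa U'L_3. \tag{2}
$$

In the last two equations, write any untransposed factor $X_a$ as $\kappa^{-1}(X_a')^T$. All three equations are then standard. The original equations become standard when each term is replaced by $\kappa^{-2}S^TL_2S'$.

Let $\iota$ append the blocks (2) to $X$. If $\|X\|_2\le1$, the appended part has norm at most $2\lambda\kappa b=1/2$. This proves (a).

At an $\omega$-solution of $\Sigma'$, each of $S,S'$ is within $2b\omega$ of its value in (2). Both the block and that value have norm at most $2$. So each term is reproduced with error at most $8b^2\kappa^{-2}\omega$, and (b) holds with $\Gamma_0=1+8\lambda b^2\kappa^{-2}$. □

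## 3. The Embedding of Quadratic Matrix Equations into the Inverse Problem

Fix a standard system $\Sigma$ with parameters $(d,e,\ell)$. We attach to every projector $P$ of order $d+e$ a pair of matrices with zero product. The objective value of the pair depends only on the rank of $P$, and the equations of $\Sigma$ enter only through positive semidefiniteness. The main task is to show that no other feasible point is as good.

Put $q=d+e$, $r=2\ell+1$, $\nu=rq$ and $J=\operatorname{diag}(I_d,-I_e)$. Define

$$
H=\eta\operatorname{diag}\left(J,\begin{bmatrix}0&M_1\\M_1^T&0\end{bmatrix},\dots,\begin{bmatrix}0&M_\ell\\M_\ell^T&0\end{bmatrix}\right)\in S^\nu,
$$

where $1/(2\eta)$ is one plus the sum of the absolute values of all entries of the $M_j$. Then $\|H\|_2\le1/2$.

For $i=1,\dots,r$ let

$$
g_i=3+\frac{6}{2i^2-1},\qquad h_i=\frac{6i}{2i^2-1}.
$$

These numbers satisfy $g_i^2=9+2h_i^2$, $3<g_i\le9$, $h_i\ge1/r$, and $|g_i-g_j|\ge r^{-4}$ for $i\ne j$.

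Let $\tau\in(0,1]$ and $N\ge1$ be parameters to be chosen later. With $\Xi=r^{-1}E\otimes I_q\in S^\nu$, which is a projector, set

$$
A=I+2\Xi,\qquad G=\operatorname{diag}(g)\otimes I_q,\qquad
K=\begin{bmatrix}\operatorname{diag}(h)\otimes I_q\\2(I-\Xi)\\ \tau I\end{bmatrix},\qquad T=K(A-H)^{-1}K^T .
$$

Since $A^2=9I-8(I-\Xi)$, we have

$$
2K^TK+A^2=G^2+\delta I,\qquad\delta:=2\tau^2. \tag{3}
$$

The instance has order $n=4\nu$. Its data and its threshold $v$ are

$$
C=\begin{bmatrix}T&K\\K^T&A\end{bmatrix},\qquad
D=\begin{bmatrix}-NI&TKG^{-1}\\G^{-1}K^TT&G\end{bmatrix},\qquad 2v=\|D\|^2+\delta(\nu-rd). \tag{4}
$$

In this section $O(t)$ denotes a quantity of norm at most $\nu^ct$, where $c$ is an absolute constant. In particular, **these bounds do not depend on $\tau$, $N$ or $H$**. The matrices $A$, $G$, $A-H$ and their inverses are $O(1)$. So are $K$, $T$ and the left inverse $K^-=[\operatorname{diag}(h)^{-1}\otimes I_q\ \ 0\ \ 0]$ of $K$.

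For a projector $P\in S^q$, the matrix $\hat P=I_r\otimes P$ commutes with $A$ and $G$. Define

$$
\Omega_P=\begin{bmatrix}T&K\hat P\\ \hat PK^T&A\hat P\end{bmatrix},\qquad Z_P=\begin{bmatrix}0&0\\0&G(I-\hat P)\end{bmatrix}.
$$

Then $\Omega_PZ_P=0$ and $Z_P\succeq0$, and the map $P\mapsto(\Omega_P,Z_P)$ is affine and injective. The first lemma says when this pair is feasible.

**Lemma 3.1.** *Let $P\in S^q$ be a projector.*

(a) *For every unit vector $u$ in the range of $\hat P$ there is $\xi=O(1)$ with $\xi^T\Omega_P\xi=u^THu$.*

(b) *$\Omega_P\succeq0$ if and only if $\hat PH\hat P\succeq0$.*

(c) *The set $\mathcal P$ of rank-$d$ projectors with $\hat PH\hat P\succeq0$ is homeomorphic to $\mathrm{Sol}_1(\Sigma)$.*

**Proof.** For $\xi=(\xi_1,\xi_2)$ put $y=K^T\xi_1$ and $u=-\hat P\xi_2$. Then

$$
\begin{aligned}
\xi^T\Omega_P\xi&=y^T(A-H)^{-1}y-2y^Tu+u^TAu\\
&=\big\|(A-H)^{-1/2}\big(y-(A-H)u\big)\big\|^2+u^THu .
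\end{aligned}
$$

The choice $\xi=((K^-)^T(A-H)u,\,-u)$ proves (a). Part (b) follows from (a) and the same identity.

The condition $\hat PH\hat P\succeq0$ means that $PJP\succeq0$ and $PM_jP=0$ for all $j$. If $PJP\succeq0$, no nonzero vector in the range of $P$ has its first $d$ coordinates equal to zero. When the rank is $d$, this range is therefore the range of $V=V(X)$ for a unique $X$. The conditions become $I-X^TX\succeq0$ and $V^TM_jV=0$. The maps $P=V(V^TV)^{-1}V^T$ and $X=P_{21}P_{11}^{-1}$ are continuous and mutually inverse. □

Partition any pair $(\Omega,Z)$ as in (4), and put

$$
Y=I-G^{-1}Z_{22},\qquad R_1=\Omega_{11}-T,\qquad R_2=\Omega_{12}-KY,\qquad R_3=\Omega_{22}-AY,
$$

$$
\alpha=\big(\|R_1\|^2+2\|R_2\|^2+\|R_3\|^2\big)^{1/2},\qquad
\chi=2\big\langle Z_{12},(2R_1K+\Omega_{12}A)G^{-1}\big\rangle .
$$

The equation $\Omega Z=0$ implies

$$
\Omega_{12}Z_{22}=-\Omega_{11}Z_{12},\qquad \Omega_{22}Z_{22}=-\Omega_{12}^TZ_{12},\qquad Z_{12}\Omega_{22}=-Z_{11}\Omega_{12}. \tag{5}
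$$

**Lemma 3.2.** *If $\Omega,Z\in S^n$ and $\Omega Z=0$, then*

$$
2f(\Omega,Z)-2v=\delta\big(rd-\|Y\|^2\big)+\alpha^2+2N\operatorname{tr}Z_{11}+\|Z_{11}\|^2+2\|Z_{12}\|^2+\chi. \tag{6}
$$

*In particular, $f(\Omega_P,Z_P)=v$ for every projector $P$ of rank $d$.*

**Proof.** Write $R_2=(\Omega_{12}-K)+KG^{-1}Z_{22}$ and $R_3=(\Omega_{22}-A)+AG^{-1}Z_{22}$. Expanding the squares and using (3) gives

$$
\begin{aligned}
2\|R_2\|^2+\|R_3\|^2={}&2\|\Omega_{12}-K\|^2+\|\Omega_{22}-A\|^2+\|Z_{22}-G\|^2-\|G\|^2\\
&+\delta(\|Y\|^2-\nu)+4\langle\Omega_{12}Z_{22},KG^{-1}\rangle+2\langle\Omega_{22}Z_{22},AG^{-1}\rangle .
\end{aligned}
$$

By (5), the last two terms add up to $-2\langle Z_{12},(2\Omega_{11}K+\Omega_{12}A)G^{-1}\rangle$. The first three terms on the right also occur in $2f$, whose other terms are

$$
\|R_1\|^2+\|Z_{11}+NI\|^2+2\|Z_{12}-TKG^{-1}\|^2 .
$$

Substituting and expanding these two shifted squares yields (6).

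At $(\Omega_P,Z_P)$ we have $Y=\hat P$ and $\|\hat P\|^2=r\operatorname{rank}P$, while $\alpha$, $Z_{11}$ and $Z_{12}$ vanish. This gives the last assertion. □

The next lemma rounds a good feasible point to a projector. It also shows that the terms of (6) that can be negative are controlled to second order.

**Lemma 3.3.** *There is an absolute integer $c\ge1$ such that the following holds with $\Gamma=\nu^c$. Let $(\Omega,Z)\in\mathcal F$ satisfy $2f(\Omega,Z)\le2v+1$. Put $\sigma=(\operatorname{tr}Z_{11})^{1/2}$ and $\theta=\alpha+\sigma$. Then there is a projector $P\in S^q$ such that*

(a) $\|(\Omega,Z)-(\Omega_P,Z_P)\|\le\Gamma\theta$;

(b) $\hat PH\hat P\succeq-\Gamma\theta\hat P$;

(c) $|\chi|\le\Gamma\sigma\theta$;

(d) $\|Y\|^2\le r\operatorname{rank}P+\Gamma\theta^2$.

**Proof.** Cancel $\|NI\|^2$ from both sides of $2f\le2v+1$ and drop the nonnegative term $2N\operatorname{tr}Z_{11}$. The resulting inequality does not contain $N$, and it shows that $\Omega,Z,Y,\theta=O(1)$. Since $Z\succeq0$, we have $\|Z_{11}\|\le\sigma^2$ and $\|Z_{12}\|^2\le\operatorname{tr}Z_{11}\operatorname{tr}Z_{22}$. Thus $Z_{12}=O(\sigma)$.

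The first equation of (5) gives $KYZ_{22}=O(\theta)$. Applying $K^-$ gives $YZ_{22}=O(\theta)$. By symmetry, $Z_{22}=G(I-Y)=(I-Y^T)G$. Hence

$$
Y-YY^T=O(\theta),\qquad\text{and consequently}\qquad Y-Y^T=O(\theta). \tag{7}
$$

We also have $GY=Y^TG$, and the symmetry of $\Omega_{22}$ gives $AY-Y^TA=O(\theta)$. Together with (7), these imply

$$
GY-YG=O(\theta),\qquad \Xi Y-Y\Xi=O(\theta).
$$

Split $Y$ into $q\times q$ blocks $Y_{ij}$. The first relation gives $Y_{ij}=O(\theta)$ for $i\ne j$, because $|g_i-g_j|\ge r^{-4}$. The second then gives $Y_{ii}-Y_{jj}=O(\theta)$. So $Y=I_r\otimes Y_0+O(\theta)$, where $Y_0$ is the symmetric part of $Y_{11}$. By (7), $Y_0-Y_0^2=O(\theta)$.

Let $P$ be obtained from $Y_0$ by rounding each eigenvalue to a nearest point of $\{0,1\}$. Since $\min\{|t|,|1-t|\}\le2|t-t^2|$ for real $t$, we get

$$
Y=\hat P+O(\theta). \tag{8}
$$

This proves (a). Part (b) follows from (a), Lemma 3.1(a) and $\Omega\succeq0$.

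For (c), the third equation of (5) gives $Z_{12}\Omega_{22}=O(\sigma^2)$. As $\Omega_{22}=\hat PA+O(\theta)$, it follows that $Z_{12}\hat P=O(\sigma\theta)$. Moreover,

$$
(2R_1K+\Omega_{12}A)G^{-1}=KAG^{-1}\hat P+O(\theta).
$$

Therefore $\chi=2\langle Z_{12}\hat P,KAG^{-1}\rangle+O(\sigma\theta)=O(\sigma\theta)$.

For (d), note that $G^{-1}\hat P\succeq0$, so

$$
\langle\hat P,Y-\hat P\rangle=-\langle G^{-1}\hat P,Z_{22}\rangle\le0 .
$$

Thus $\|Y\|^2\le\|\hat P\|^2+\|Y-\hat P\|^2$, and (8) completes the proof. □

We can now prove the main result of this section.

**Theorem 3.1.** *From a standard system $\Sigma$ with parameters $(d,e,\ell)$ one can compute in polynomial time a rational isometric instance of order $n=4(2\ell+1)(d+e)$, and rationals $v$ and $\tau>0$, with the following properties.*

(a) *$\bar f\ge v$, with equality if and only if $\mathrm{Sol}_1(\Sigma)\ne\emptyset$. In that case $\mathrm{SOL}(\mathrm P)$ is homeomorphic to $\mathrm{Sol}_1(\Sigma)$.*

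(b) *If $0\le\omega\le1$ and $\bar f\le v+\tau^2\omega^2/2$, then $\Sigma$ has an $\omega$-solution.*

**Proof.** Use (4) with $N=\Gamma^2+1$ and $\tau=\eta/(4\Gamma\nu)$. All data are rational and computable in polynomial time, and $\delta\Gamma\le1/8$.

Let $(\Omega,Z)\in\mathcal F$ satisfy $2f-2v\le\tau^2\omega^2$, where $0\le\omega\le1$, and take $P$ from Lemma 3.3. We have $\Gamma\sigma\theta\le\theta^2/8+2\Gamma^2\sigma^2$ and $\alpha^2+2\sigma^2\ge\theta^2/2$. So (6) and Lemma 3.3(c),(d) give

$$
\tau^2\omega^2\ \ge\ 2f(\Omega,Z)-2v\ \ge\ 2\tau^2r\,(d-\operatorname{rank}P)+\theta^2/4. \tag{9}
$$

This excludes $\operatorname{rank}P<d$.

Suppose that $\operatorname{rank}P>d$. Then the range of $P$ contains a unit vector $u_0$ whose first $d$ coordinates vanish. The vector $u=(u_0,0,\dots,0)$ lies in the range of $\hat P$ and has $u^THu=-\eta$. Lemma 3.3(b) gives $\theta\ge\eta/\Gamma=4\tau\nu$. The right side of (9) is then at least $4\tau^2\nu^2-2\tau^2\nu>\tau^2$, a contradiction. We conclude that

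$$
\operatorname{rank}P=d,\qquad\theta\le2\tau\omega. \tag{10}
$$

(a) Take $\omega=0$. By (10) and Lemmas 3.3(a) and 3.1(b), every feasible point with $f\le v$ equals $(\Omega_P,Z_P)$ for some $P\in\mathcal P$. Conversely, all these pairs are feasible and have value $v$. Lemma 3.1(c) gives the assertion.

(b) By (10) and $\nu\ge2$, we have $\Gamma\theta\le\eta\omega/4$. Lemma 3.3(b) then yields $PJP\succeq-P/4$ and $\|PM_jP\|_2\le\omega/4$. As in Lemma 3.1, the first inequality shows that the range of $P$ is the range of some $V=V(X)$. It also gives $I-X^TX\succeq-(I+X^TX)/4$, so $\|X\|_2^2\le5/3$. Finally, $\|V^TM_jV\|_2\le\|V\|_2^2\,\omega/4\le\omega$. □

The case $d=1$ already gives a universality theorem in the spirit of Mnëv (1988).

**Theorem 3.2.** (a) *The decision version of* (P) *is $\exists\mathbb R$-complete, and it remains so for isometric instances.*

(b) *Every nonempty compact real algebraic set defined by rational polynomials is homeomorphic to the solution set of a rational isometric instance.*

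**Proof.** Taking square roots shows that

$$
\mathcal F=\{(U_1^2,U_2^2):\ U_1,U_2\in S^n,\ \|U_1U_2\|^2=0\}. \tag{11}
$$

So the decision version belongs to $\exists\mathbb R$. For $d=1$, the unknown of a standard system is a vector and its equations are arbitrary equations of degree at most two. Hardness follows from Lemma 2.1(c) and Theorem 3.1(a).

For (b), introduce new variables for monomials until all equations have degree at most two. The resulting set is homeomorphic to the given one. Scale it into the unit ball by a rational factor and apply Theorem 3.1(a). □

## 4. The Number of Global Solutions and the Cost of Finding the Optimal Value

By Lemma 2.2 and Theorem 3.1, a matrix system of order $d$ and length $\lambda$ leads to an instance of order

$$
n\le4(6\lambda+1)(2\lambda+1)\,d. \tag{12}
$$

We therefore need a system of bounded length that contains about $d^2$ binary choices. The equation $X\circ X=E$ would do, but Hadamard products are not available. Familiar quadratic equations are too weak: a generic equation $L_2X^2+L_1X+L_0=0$ has only $\binom{2d}{d}$ solutions (see Bourgeois, 2015). We use Strassen's weights to make an ordinary product act almost entrywise on a triangular array.

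Index rows and columns by $0,\dots,p$, where $p=d-1$, and let

$$
\Delta=\{(i,j,k)\in\{0,\dots,p\}^3:\ i+j+k=p\},\qquad|\Delta|=d(d+1)/2 .
$$

Call a position $(i,j)$ *inner* if $i+j\le p$, and *outer* otherwise. Fix a rational $\varepsilon$ with $0<\varepsilon\le1/(32d)$. Define symmetric matrices $W$ and $W'$ by

$$
W_{ij}=\varepsilon^{\varphi(i+j)},\qquad W'_{ij}=1/W_{ij},\qquad\varphi(s)=(2s-2p-1)(s-2p-1).
$$

Then $W_{ij}\le\varepsilon$ at inner positions and $W_{ij}\ge1/\varepsilon$ at outer positions.

Put $\psi(i)=-2i^2+(8p+6)i$ and $\psi_*=2p^2-3(2p+1)^2$. Expansion shows that

$$
\psi_*+\psi(i)+\psi(j)+\psi(k)+\varphi(i+j)+\varphi(j+k)+\varphi(k+i)=2(i+j+k-p)^2. \tag{13}
$$

With $\Lambda=\operatorname{diag}(\varepsilon^{\psi(i)})$, abbreviate $U*U'=\varepsilon^{\psi_*}\Lambda U\Lambda U'\Lambda$. Let $\Sigma_d$ be the following matrix system, which has length $12$:

$$
\begin{aligned}
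X_1*X_2+X_3^T-W'&=0,\\
X_2*W-W*X_3+X_1^T&=0,\\
X_3*W-W*X_1+X_2^T&=0 .
\end{aligned} \tag{14}
$$

All exponents are integers of size $O(d^2)$, so the coefficients can be computed in time polynomial in $d$ and the length of $\varepsilon$. We use scaled unknowns $x,y,z$ defined by $X_1=W\circ x$, $X_2=W\circ y$ and $X_3=W\circ z$.

**Lemma 4.1.** (a) *For every $\varepsilon$-solution of $\Sigma_d$ there is $\varsigma\in\{-1,1\}^\Delta$ such that*

$$
|x_{ij}-\varsigma_{ijk}|,\ \ |y_{jk}-\varsigma_{ijk}|,\ \ |z_{ki}-\varsigma_{ijk}|\ \le\ \varepsilon\qquad\text{for all }(i,j,k)\in\Delta. \tag{15}
$$

(b) *For every $\varsigma\in\{-1,1\}^\Delta$, exactly one element of $\mathrm{Sol}_1(\Sigma_d)$ satisfies* (15), *and it belongs to $\mathrm{Sol}_{1/4}(\Sigma_d)$.*

**Proof.** Put $w_{ijk}=\varepsilon^{2(i+j+k-p)^2}$. This weight equals $1$ on $\Delta$ and is at most $\varepsilon^2$ elsewhere. Multiply (14) entrywise by $W$. By (13), the result is

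$$
\begin{aligned}
\textstyle\sum_jw_{ijk}\,x_{ij}y_{jk}+W_{ki}^2z_{ki}-1&=0&&\text{for all }(k,i),\\
\textstyle\sum_kw_{ijk}\,(y_{jk}-z_{ki})+W_{ij}^2x_{ij}&=0&&\text{for all }(i,j),\\
\textstyle\sum_iw_{ijk}\,(z_{ki}-x_{ij})+W_{jk}^2y_{jk}&=0&&\text{for all }(j,k).
\end{aligned} \tag{16}
$$

Divide each equation at an outer position by the square of the corresponding entry of $W$. With $u=(x,y,z)$, we obtain a square system $F_0(u)+F_1(u)=0$. The components of $F_0$ are

$$
x_{ij}y_{jk}-1,\qquad y_{jk}-z_{ki},\qquad z_{ki}-x_{ij}\qquad((i,j,k)\in\Delta),
$$

together with the outer entries of $x,y,z$. Every inner entry belongs to exactly one triple $(x_{ij},y_{jk},z_{ki})$.

Each component of $F_1$ is a polynomial of degree at most two whose coefficients have absolute sum at most $2d\varepsilon^2$. The components coming from the last two lines of (16) are linear. Put $\mu=3d\varepsilon^2$, so that $\mu\le\varepsilon/10$.

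(a) At an $\varepsilon$-solution, the outer entries of $u$ are at most $2\varepsilon$ in absolute value, and the inner equations of (16) hold up to $\varepsilon^2$. Let $M=\max\{1,\|u\|_\infty\}$. For each triple,

$$
|x_{ij}y_{jk}-1|\le\mu M^2,\qquad|y_{jk}-z_{ki}|\le\mu M,\qquad|z_{ki}-x_{ij}|\le\mu M .
$$

Hence every member $t$ of the triple satisfies $|t^2-1|\le3\mu M^2$. It follows that $M^2\le1+3\mu M^2$, so $M^2\le2$ and $\big||t|-1\big|\le6\mu\le\varepsilon$. The members of a triple differ by less than $1$, so they have the same sign. This proves (15).

(b) Let $u^\varsigma$ have all three entries of each triple equal to $\varsigma_{ijk}$, and all outer entries zero. Then $F_0(u^\varsigma)=0$. The Jacobian $\mathcal J$ of $F_0$ at $u^\varsigma$ consists of an identity block and the blocks

$$
\begin{bmatrix}\varsigma_{ijk}&\varsigma_{ijk}&0\\0&1&-1\\-1&0&1\end{bmatrix}.
$$

All entries of the inverse of such a block are $\pm1/2$. So $\mathcal J^{-1}$ has operator norm at most $3/2$ for $\|\cdot\|_\infty$.

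On the box $\|u-u^\varsigma\|_\infty\le\varepsilon$, the map $u\mapsto u-\mathcal J^{-1}(F_0(u)+F_1(u))$ has Lipschitz constant at most $\frac32(2\varepsilon+4\mu)\le\frac12$. It moves the center by at most $\frac32\mu\le\varepsilon/2$. By the contraction principle, the box contains exactly one solution.

For this solution, the inner entries of $X_1,X_2,X_3$ are at most $\varepsilon(1+\varepsilon)\le2\varepsilon$ in absolute value. By (16), the outer entries are at most $\varepsilon(1+4d\varepsilon^2)\le2\varepsilon$. Hence $\|X\|_2\le2\sqrt3\,d\varepsilon\le1/4$.

Conversely, any element of $\mathrm{Sol}_1(\Sigma_d)$ has scaled outer entries at most $\varepsilon$ in absolute value. If it satisfies (15), it lies in the box. □

**Theorem 4.1.** (a) *For arbitrary data of order $n$, the set $\mathrm{SOL}(\mathrm P)$ has at most $7^{n(n+1)}$ connected components.*

(b) *For every $d\ge1$ there is a rational isometric instance of order at most $7300d$ with exactly $2^{d(d+1)/2}$ global solutions.*

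**Proof.** By (11), $\mathrm{SOL}(\mathrm P)$ is a continuous image of the set defined by $\|U_1U_2\|^2=0$ and $f(U_1^2,U_2^2)=\bar f$. These are equations of degree at most four in $n(n+1)$ variables, so Lemma 2.1(a) proves (a).

By Lemma 4.1, the sets $\mathrm{Sol}_{1/2}(\Sigma_d)$ and $\mathrm{Sol}_1(\Sigma_d)$ coincide and have $2^{|\Delta|}$ elements. Part (b) follows from Lemma 2.2(a), Theorem 3.1(a) and (12) with $\lambda=12$. □

One more matrix equation lets the signs $\varsigma$ encode a hard problem.

**Theorem 4.2.** (a) *The decision version of* (P) *can be solved in time $2^{O(n^2)}L^{O(1)}$.*

(b) *Assume ETH. There is $c>0$ such that no algorithm with running time $2^{cn^2}L^{O(1)}$ can distinguish $\bar f=v$ from $\bar f>v+\gamma$, given a rational isometric instance and rationals $v$ and $\gamma>0$ written in binary.*

**Proof.** Part (a) follows from (11) and Lemma 2.1(b).

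For (b), take a Subset Sum instance with $s$ positive integers, total sum $a_*$ and target $t$. Put

$$
d=\lceil\sqrt{2s}\,\rceil,\qquad\varepsilon=\frac1{32d(1+a_*)},\qquad t'=2t-a_* .
$$

Place the integers at distinct inner positions of a $d\times d$ matrix $(a_{ij})$ whose other entries are zero. Write $a(\varsigma)=\sum_{\Delta}a_{ij}\varsigma_{ijk}$. The instance is solvable if and only if $a(\varsigma)=t'$ for some $\varsigma\in\{-1,1\}^\Delta$.

Let $R_{ij}=a_{ij}/W_{ij}$. Whenever (15) holds,

$$
|\operatorname{tr}(R^TX_1)-a(\varsigma)|\le\varepsilon a_*\le1/32. \tag{17}
$$

Let $\Theta=\operatorname{diag}(0,\dots,p)$, let $S$ be the shift matrix with $S_{i,i+1}=1$, and put $b=16d(1+\sum_{i,j}|R_{ij}|)$. Add to $\Sigma_d$ three unknowns and the equation

$$
R^TX_1-\frac{t'}dI=\frac1{4d}X_4+b(\Theta X_5-X_5\Theta)+b(SX_6-X_6S). \tag{18}
$$

The resulting system $\Sigma$ has length $22$.

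*If the instance is solvable, then $\mathrm{Sol}_{1/2}(\Sigma)\neq\emptyset$.* Choose $\varsigma$ with $a(\varsigma)=t'$, and take $X_1,X_2,X_3$ from Lemma 4.1(b). Set $X_4=4(\operatorname{tr}(R^TX_1)-t')I$. By (17), $\|X_4\|_2\le1/8$. The two commutator terms must now add up to

$$
Q=R^TX_1-d^{-1}\operatorname{tr}(R^TX_1)I,
$$

which has trace zero and satisfies $\|Q\|\le\|R\|$. Take

$$
(X_5)_{ij}=\frac{Q_{ij}}{b(i-j)}\quad(i\ne j),\qquad(X_6)_{i+1,i}=\frac{Q_{00}+\dots+Q_{ii}}b\quad(i<p),
$$

with all other entries zero. The two terms then equal the off-diagonal and the diagonal part of $Q$. Both $X_5$ and $X_6$ have spectral norm at most $1/16$. So the stacked matrix has norm at most $\frac14+\frac18+\frac1{16}+\frac1{16}=\frac12$.

*If $\Sigma$ has an $\varepsilon$-solution, then the instance is solvable.* Take $\varsigma$ from Lemma 4.1(a). The trace of (18) gives $|\operatorname{tr}(R^TX_1)-t'|\le\frac12+d\varepsilon$. With (17), this yields $|a(\varsigma)-t'|<1$. Both numbers are integers, so they are equal.

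Now apply Lemma 2.2 and Theorem 3.1 to $\Sigma$, and put $\gamma=\tau^2\varepsilon^2/(2\Gamma_0^2)$. A solvable instance gives $\bar f=v$, and an unsolvable one gives $\bar f>v+\gamma$. The construction takes polynomial time, and $n^2=O(s)$ by (12). The assertion follows from Lemma 2.1(d). □

Since $\gamma$ has polynomially many digits, Theorem 4.2(b) also applies to algorithms that approximate $\bar f$ to an additive tolerance written in binary.

## 5. Consequences for the Penalty Model and the Sequential Convex Program Approach

By Wu *et al.* (2016, Lemma 3.1), the continuous function $\Phi$ is nonnegative on $\mathcal F_0$ and vanishes there exactly on $\mathcal F$. To transfer Theorem 4.2, we need a quantitative comparison of the two optimal values.

**Lemma 5.1.** *Consider an isometric instance with $\|(C,D)\|\le\beta$, where $\beta>0$. If $\rho\ge4\beta$, then*

$$
\bar f-2\beta^3/\rho\le\bar f_\rho\le\bar f .
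$$

**Proof.** The upper bound holds because $\Phi=0$ on $\mathcal F$. Let $(\Omega,Z)$ solve $(\mathrm P_\rho)$, and evaluate $f$ and $\Phi$ at this point. Comparison with $(0,0)$ gives $f\le\beta^2/2$, and hence $\|(\Omega,Z)\|\le2\beta$.

Let $P$ project onto the positive eigenspace of $\Omega-Z$, and put $Q=I-P$. Then

$$
R:=\Omega-\Pi_{S^n_+}(\Omega-Z)=Q\Omega+PZ .
$$

Therefore $\Phi=\operatorname{tr}(Q\Omega)+\operatorname{tr}(PZ)$ and

$$
\|R\|^2=\operatorname{tr}(Q\Omega^2)+\operatorname{tr}(PZ^2)\le2\beta\Phi .
$$

The matrices $\Omega-R$ and $Z-R$ are the positive and negative parts of $\Omega-Z$, so they form a pair in $\mathcal F$. It follows that

$$
\bar f\le f+\sqrt2\,\beta\|R\|+\|R\|^2\le f+2\sqrt{\beta^3\Phi}+2\beta\Phi\le f+\rho\Phi+2\beta^3/\rho .
$$

The last step uses $2\sqrt{\beta^3\Phi}\le\rho\Phi/2+2\beta^3/\rho$ and $2\beta\le\rho/2$. □

**Theorem 5.1.** *Assume ETH. There is $c>0$ such that no algorithm decides whether $\bar f_\rho\le v$ in time $2^{cn^2}L^{O(1)}$, given a rational isometric instance and rationals $\rho>0$ and $v$ written in binary.*

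**Proof.** For an input of Theorem 4.2(b), choose integers $\beta\ge\max\{1,\|(C,D)\|\}$ and $\rho\ge\max\{4\beta,2\beta^3/\gamma\}$ of polynomial length. By Lemma 5.1, $\bar f=v$ implies $\bar f_\rho\le v$, while $\bar f>v+\gamma$ implies $\bar f_\rho>v$. □

The last theorem needs no complexity assumption. It counts points at which the sequential convex program approach (Wu *et al.*, 2016, Algorithm 1) can stop.

**Theorem 5.2.** *For every $d\ge1$ there is a rational isometric instance of order at most $7300d$ with the following properties. Problem* (P) *has a unique global solution. For all sufficiently large $\rho$, Problem $(\mathrm P_\rho)$ has at least $2^{d(d+1)/2}-1$ local minimizers that are not global. Started at any of them, the sequential convex program approach with exactly solved subproblems stops at once.*

**Proof.** Take the instance of Theorem 4.1(b), with solutions $\zeta_1,\dots,\zeta_M$. Choose disjoint closed balls $\mathcal B_i$ centered at these points. On the compact set $\mathcal F\cap\partial\mathcal B_i$ we have $f>f(\zeta_i)$.

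For a rational $t\in(0,1)$, replace $(C,D)$ by $(1-t)(C,D)+t\zeta_1$. Up to a constant, the new objective is

$$
f^t(\zeta)=(1-t)f(\zeta)+\tfrac t2\|\zeta-\zeta_1\|^2 .
$$

Its only global minimizer on $\mathcal F$ is $\zeta_1$. Fix $t$ so small that $f^t>f^t(\zeta_i)$ on $\mathcal F\cap\partial\mathcal B_i$ for every $i$.

For a compact set $\mathcal K\subseteq\mathcal F_0$, the minimum of $f^t+\rho\Phi$ over $\mathcal K$ increases, as $\rho\to\infty$, to the minimum of $f^t$ over $\mathcal K\cap\mathcal F$. Here a minimum over the empty set is $+\infty$. Taking $\mathcal K=\mathcal F_0\cap\partial\mathcal B_i$ shows that, for large $\rho$, the minimum over $\mathcal F_0\cap\mathcal B_i$ is attained in the interior of the ball. The minimizing point is a local minimizer of $(\mathrm P_\rho)$. Taking $\mathcal K=\mathcal F_0\cap\mathcal B_i$ with $i>1$ shows that its value exceeds $f^t(\zeta_1)$ for large $\rho$, so it is not global.

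Each subproblem of the algorithm minimizes over $\mathcal F_0$ a strongly convex majorant of $f^t+\rho\Phi$ that is exact at the current point. If that point is a local minimizer of $(\mathrm P_\rho)$, it is a local minimizer of the majorant, and hence its unique minimizer. The search direction is zero and the algorithm stops. □

## 6. Conclusions

We have embedded systems of quadratic matrix equations into the inverse linear semidefinite programming problem with a perfectly conditioned constraint operator. The decision version is $\exists\mathbb R$-complete. Among instances of order at most $n$, the largest finite number of global solutions is $2^{\Theta(n^2)}$. Under ETH, the best worst-case running time for the decision version is also $2^{\Theta(n^2)}$, up to a polynomial in the input length. Thus, under ETH, the stationarity guarantee of the sequential convex program approach cannot be upgraded to high-accuracy global optimality even at the cost of $2^{O(n)}$ polynomial-time steps, a cost that suffices for inverse linear programs.

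The constants have not been optimized. The proofs use an indefinite matrix $D$ and high accuracy. They leave open whether the exponent $n^2$ persists for positive semidefinite $C$ and $D$, or for a fixed relative accuracy.

## References

Bourgeois, G (2015). Nonsymmetric generic matrix equations. arXiv:1304.2506.

Cormen, TH, CE Leiserson, RL Rivest and C Stein (2009). *Introduction to Algorithms*, 3rd Edition. MIT Press.

Ding, C (2026). A note on approximate projection onto the semidefinite complementarity set. arXiv:2611.29199.

Ding, C, DF Sun and JJ Ye (2014). First order optimality conditions for mathematical programs with semidefinite cone complementarity constraints. *Mathematical Programming*, 147, 539–579.

Hou, W, Y Peng and C Ding (2026). An inexact augmented Lagrangian method for semidefinite complementarity optimization with applications. arXiv:2611.14885.

Impagliazzo, R, R Paturi and F Zane (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

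Iyengar, G and W Kang (2005). Inverse conic programming with applications. *Operations Research Letters*, 33, 319–330.

Lai, Z, LH Lim and K Ye (2024). Grassmannian optimization is NP-hard. arXiv:2406.19377.

Lancaster, P and L Rodman (1995). *Algebraic Riccati Equations*. Oxford University Press.

Milnor, J (1964). On the Betti numbers of real varieties. *Proceedings of the American Mathematical Society*, 15, 275–280.

Mnëv, NE (1988). The universality theorems on the classification problem of configuration varieties and convex polytopes varieties. In *Topology and Geometry: Rohlin Seminar*, Lecture Notes in Mathematics 1346, pp. 527–543. Springer.

Renegar, J (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *Journal of Symbolic Computation*, 13, 255–299.

Schaefer, M (2013). Realizability of graphs and linkages. In *Thirty Essays on Geometric Graph Theory*, J Pach (ed.), pp. 461–482. Springer.

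Strassen, V (1987). Relative bilinear complexity and matrix multiplication. *Journal für die reine und angewandte Mathematik*, 375/376, 406–443.

Wu, J, Y Zhang, L Zhang and Y Lu (2016). A sequential convex program approach to an inverse linear semidefinite programming problem. *Asia-Pacific Journal of Operational Research*, 33, 1650025.

Xiao, XT, LW Zhang and JZ Zhang (2009). On convergence of augmented Lagrangian method for inverse semi-definite quadratic programming problems. *Journal of Industrial and Management Optimization*, 5, 319–339.
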